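\documentclass[onecolumn,11pt]{IEEEtran}
\usepackage{amsmath,amssymb,cite}
\DeclareMathOperator{\tr}{tr}
\newcommand{\T}{\mathrm{T}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cX}{\mathcal{X}}
\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{example}{Example}

\begin{document}
\title{Feedback Capacity of Parallel ACGN Channels over Feedback Networks: Exact Power Allocation and the Limits of Linear Coding}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Fang and Zhu gave a lower bound, in the form of a power allocation, on the feedback capacity of $n$ parallel additive colored Gaussian noise (ACGN) channels. Their noise is autoregressive moving average (ARMA), and every output reaches every transmitter after one step. We replace the bound by an exact power allocation that holds for arbitrary noise spectra and for every feedback network whose link delays, finite or infinite, obey the triangle inequality. An explicit recursion of $m$ water-fillings comes within $4n/(m+1)^2$ nats of capacity, uniformly in the noise, the power and the network. For ARMA noise and finite delays, the capacity is a finite-dimensional convex program. The triangle inequality is necessary and sufficient for linear feedback codes to achieve capacity for all noises and powers. For arbitrary networks and continuous positive definite spectra, a nonlinear code yields the exact leading term of the feedback gain at high power. We also determine when the Fang--Zhu bound is tight.
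\end{abstract}

\section{Introduction}

Cover and Pombra \cite{CP} expressed Gaussian feedback capacity as a limit of finite-block problems, and Kim \cite{Kim} turned the limit into a spectral problem for a single stationary channel. The scalar theory has recently been advanced in \cite{FS,SXH,SH}. For parallel channels with ARMA noise, Fang and Zhu \cite[Theorem 2]{FZ} used a Kalman filter to obtain a lower bound in the form of a power allocation. They asked when it is tight, and for more explicit allocations of water-filling type. Sabag, Kostina and Hassibi \cite{SKH} then found the capacity for state-space noise as a finite convex program; see \cite{RE,SKH2} for intersymbol interference and for a common feedback delay. All of these works have a single encoder, so all inputs are formed from the same feedback. They do not cover parallel channels in which, say, each transmitter sees only its own output, or sees its own output earlier than the others.

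In this paper, output $j$ reaches transmitter $i$ with an arbitrary delay $d_{ij}\in\{1,2,\ldots,\infty\}$. The setting of \cite{FZ,SKH} is $d_{ij}\equiv1$. We call the network \emph{nested} if $d_{ik}\le d_{ij}+d_{jk}$ for all $i,j,k$, and we prove the following.
\begin{itemize}
\item The capacity of a nested network is attained by water-filling over a noise spectrum reshaped by feedback. Explicit lower bounds approach it at a universal speed (Theorems \ref{t1} and \ref{t2}).
\item For ARMA noise and finite nested delays, the capacity is a finite convex program, which contains that of \cite{SKH} for the channel of \cite{FZ} (Theorem \ref{t3}).
\item For every network, nested or not, and every continuous positive definite spectrum, the capacity at power $P$ is determined up to $o(P^{-1/2})$, which is below the scale of the feedback gain (Theorem \ref{t4}).
\item Linear codes, which include all Kalman filter schemes, are optimal for every noise and power if and only if the network is nested (Theorem \ref{t5}).
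\end{itemize}
For $d_{ij}\equiv1$ and ARMA noise, the value of the capacity is due to \cite{SKH}. What we add in that case is the uniform guarantee in Theorem \ref{t2} and the tightness criterion in Corollary \ref{c2}.

Several tools are borrowed. The converse in Theorem \ref{t1} adapts \cite{CP,Kim}, and the fixed-point equation in Theorem \ref{t2} extends Kim's scalar optimality conditions. Other methods for computing the scalar capacity appear in \cite{LE,LH}. Nestedness is the partial nestedness of team theory \cite{HC}. Its form as a triangle inequality appears in \cite{RCL}, and its necessity for convexity of linear control problems in \cite{LL}. Signaling between controllers by quantization goes back to \cite{Wit,MS}. The quantizer with Gaussian error is from \cite{Wil,HLLD}, and the acceleration step is Nesterov's \cite{Nes}.

Section II sets up the model and recalls the bound of \cite{FZ}. Section III contains the results and their proofs, and Section IV concludes.

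\section{Preliminaries}

Logarithms are natural, and $\int$ stands for $\frac1{2\pi}\int_{-\pi}^{\pi}\mathrm{d}\omega$. Filters are written in the delay variable $\zeta=\mathrm{e}^{-\mathrm{j}\omega}$. All matrix functions have real Fourier coefficients. We put $\langle X,Y\rangle=\int\operatorname{Re}\tr XY^*$ and $\|X\|^2=\langle X,X\rangle$, and $\|X\|_\infty$ is the essential supremum of the spectral norm. For constant matrices, $\|\cdot\|$ is thus the Frobenius norm. Differential entropy and entropy rate are denoted by $h$ and $h_\infty$. A stationary Gaussian process has entropy rate $\frac12\int\log\det(2\pi\mathrm{e}S)$, where $S$ is the density of the absolutely continuous part of its spectral measure \cite{WM}.

\subsection{Feedback Capacity}

The channel is $y_t=x_t+z_t\in\mathbb{R}^n$. The noise is zero-mean stationary Gaussian, with a spectral density $S$ such that
\[
h_0:=\tfrac12\int\log\det S>-\infty .
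\]
We write $S=HH^*$, where $H$ is the outer (causal and minimum-phase) factor.

\begin{definition}
A \emph{feedback network} is a matrix $d$ with entries in $\{1,2,\ldots,\infty\}$. In a code of length $N$, the input $x_{i,t}$ is a function of the uniformly distributed message $\theta$ and of $\{y_{j,s}:1\le s\le t-d_{ij}\}$, and $\frac1N\sum_t\E|x_t|^2\le P$. The receiver sees all outputs. The capacity $C_d(P)$ is the supremum of the rates achievable with vanishing average error probability.
\end{definition}

Let $\bar d_{ik}$ be the minimum of $\sum_{a=1}^r d_{j_aj_{a-1}}$ over all walks $k=j_0,\ldots,j_r=i$ with $r\ge1$. Then $\bar d$ is nested, and $d$ is nested if and only if $d=\bar d$. Nested networks include full feedback ($d_{ij}\equiv1$), feedback of a subset of the outputs to all transmitters, local feedback ($d_{ij}=\infty$ for $i\ne j$), and $d_{ij}=1+|i-j|$.

A filter $B=\sum_lB_l\zeta^l$ \emph{respects} $d$ if $(B_l)_{ij}=0$ for $l<d_{ij}$. An $nN\times nN$ matrix respects $d$ if its entry $((i,t),(j,s))$ vanishes for $t-s<d_{ij}$. A product of matrices that respect $\bar d$ again respects $\bar d$.

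\begin{definition}
A code is \emph{linear} if, in block notation, $x=Gy+c(\theta)$, where $G$ is a fixed matrix that respects $d$ and $c$ is arbitrary. The capacity with linear codes is $C_d^{\rm lin}(P)$.
\end{definition}

\subsection{The Kalman Filter Bound}

By ARMA noise we mean $H=F\widehat V^{1/2}$, where $F$ is rational, analytic and invertible on $|\zeta|\le1$, $F(0)=I$, and $\widehat V\succ0$ is the innovation covariance. Let $\phi_1,\ldots,\phi_n$ be orthonormal eigenvectors of $\widehat V$. In terms of the reciprocals $a_\ell$ of the eigenvalues of their system matrix, the bound of Fang and Zhu for full feedback reads
\begin{equation}\label{fz}
C_d(P)\ \ge\ \max\sum_{\ell=1}^n\log\frac1{|a_\ell|}
\quad\text{subject to}\quad
\sum_{\ell=1}^n\big(a_\ell^{-2}-1\big)\,|H(a_\ell)\phi_\ell|^2=P .
\end{equation}
Here the $a_\ell$ are real, have a common sign, and satisfy $0<|a_\ell|\le1$. (The formula printed in \cite{FZ} has the autoregressive and moving-average factors of $F$ in the opposite order. We use the order given by the noise model, and rederive \eqref{fz} in the proof of Corollary \ref{c2}.)

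\section{Feedback Capacity over Feedback Networks and Recursive Power Allocation}

We begin with a coding result that serves for both linear and nonlinear schemes. We then treat nested networks, and finally arbitrary ones.

\subsection{Feedback Capacity of Nested Networks}

A \emph{random strategy} is a family of encoding maps, for $t\ge1$, in which the message is replaced by a random element $\Omega$ that is independent of the noise and known to all transmitters.

\begin{proposition}\label{p1}
Suppose that a random strategy satisfies $\limsup\frac1N\sum_{t\le N}\E|x_t|^2<P$ and has output $y=u+g$. Suppose that $u$ is white $\mathcal N(0,\tau I)$ and independent of $(g,g^\circ)$, where $g^\circ$ is stationary Gaussian and
\[
\limsup_{N\to\infty}\frac1N\sum_{t\le N}|g_t-g_t^\circ|^2\le\delta<n\tau\quad\text{almost surely.}
\]
Then every rate below $h_\infty(u+g^\circ)-h_\infty(z)-2\sqrt{n\delta/\tau}$ is achievable by codes whose codewords are realizations of $\Omega$.
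\end{proposition}

\begin{IEEEproof}
Consider blocks of length $N$. Given $\Omega$, the map $z\mapsto y$ adds to each sample a function of earlier samples, so it is a volume-preserving bijection. The information density between $\Omega$ and $y$ is therefore $\log p_z(z)-\log p_y(y)$. A Gaussian vector $z$ of dimension $nN$ satisfies $-\log p_z(z)=h(z)+\frac12(\chi^2_{nN}-nN)$, which is $h(z)+o(N)$ in probability.

Put $y^\circ=u+g^\circ$, and choose $\delta'>\delta$ and $0<\epsilon<2$ with $\epsilon^2>4\delta'/(n\tau)$. The set $\mathcal A=\{p_y>\mathrm{e}^{-h(y^\circ)+\epsilon nN}\}$ has volume at most $\mathrm{e}^{h(y^\circ)-\epsilon nN}$. Splitting according to whether $p_{y^\circ}$ exceeds $\mathrm{e}^{-h(y^\circ)+\epsilon nN/2}$ gives
\[
\Pr(y^\circ\in\mathcal A)\le\Pr\big(\chi^2_{nN}<(1-\epsilon)nN\big)+\mathrm{e}^{-\epsilon nN/2}\le2\mathrm{e}^{-\epsilon^2nN/4}.
\]
Given $(g,g^\circ)$, the vectors $y$ and $y^\circ$ are Gaussian with covariance $\tau I$. The Cauchy--Schwarz inequality, applied to their likelihood ratio, gives
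\[
\Pr(y\in\mathcal A\mid g,g^\circ)\le\Pr(y^\circ\in\mathcal A\mid g,g^\circ)^{1/2}\,\mathrm{e}^{|g-g^\circ|^2/(2\tau)} .
\]
Hence $\Pr(y\in\mathcal A)\le o(1)+\sqrt2\,\mathrm{e}^{-\epsilon^2nN/8+\delta'N/(2\tau)}\to0$.

Thus the information density is at least $h(y^\circ)-h(z)-\epsilon nN-o(N)$ with probability tending to one. By Shannon's threshold decoding bound \cite{Sha}, a codebook of independent copies of $\Omega$ has vanishing expected error probability at every rate below $h_\infty(y^\circ)-h_\infty(z)-\epsilon n$. By Markov's inequality, it meets the power constraint with probability bounded away from zero. Some codebook therefore does both. Now let $\epsilon\downarrow2\sqrt{\delta/(n\tau)}$.
\end{IEEEproof}

Let $\cX$ be the $L^2$ closure of $\{BH: B\text{ a polynomial that respects }\bar d\}$. For $X\in\cX$ and a spectral density $V\succeq0$, define
\[
\cR(X,V)=\tfrac12\int\log\det\big[(H+X)(H+X)^*+V\big]-h_0,\qquad
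\cP(X,V)=\|X\|^2+\int\tr V ,
\]
and
\begin{equation}\label{W}
W(P)=\sup\{\cR(X,V):\cP(X,V)\le P\}.
\end{equation}
In the variables $X$ and $S_x=XX^*+V$, the constraint $S_x\succeq XX^*$ is convex, the power is linear, and the output spectrum $S+S_x+XH^*+HX^*$ is affine. So $\cR$ is concave in these variables, and $W$ is concave. It is also finite, nondecreasing and unbounded.

\begin{theorem}\label{t1}
For every network and every $P>0$, we have $C_d(P)\le W(P)$. If $d$ is nested, then $C_d(P)=C_d^{\rm lin}(P)=W(P)$.
\end{theorem}

\begin{IEEEproof}
\emph{Converse.} Take a code of length $N$. By induction on $t$, the input $x_{i,t}$ is a function of $\theta$ and of $\{z_{j,s}:s\le t-\bar d_{ij}\}$. The part of $z$ orthogonal to these samples is independent of them and of $\theta$. Linear regression therefore gives $x=Bz+v$, where $B$ respects $\bar d$ and $\E vz^\T=0$. Let $K$ denote second-moment matrices, so that $K_y=(I+B)K_z(I+B)^\T+K_v$. Since $h(y\mid\theta)=h(z)$,
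\begin{equation}\label{fano}
\frac1NI(\theta;y)\le R_N:=\frac1{2N}\log\frac{\det K_y}{\det K_z}.
\end{equation}
By Fano's inequality, it suffices to show that $R_N\le W(P)$.

Apply $B$ to consecutive blocks of the two-sided noise, and add independent $\mathcal N(0,K_v)$ blocks $v'$. Call the resulting input and output $x'$ and $y'$. Over $L$ blocks we have $h(y')-h(z)=I(v';y')\ge LNR_N$, because the blocks of $v'$ are independent.

An independent time shift, uniform over one period, makes $(x',z)$ jointly stationary. The cross-spectrum is then $\tilde BS$, where $\tilde B_l=\frac1N\sum_{t>l}B_{t,t-l}$ defines a polynomial that respects $\bar d$. The shifted input has a spectral density $S_x$, since $x'-v'$ is a finite sum of periodically modulated delays of $z$. Positivity of the joint spectrum gives $V:=S_x-\tilde BS\tilde B^*\succeq0$, and $\cP(\tilde BH,V)\le P$. The random shift does not lower the entropy rate of $y'$, and a Gaussian process maximizes the entropy rate for a given spectrum. Hence $R_N\le\cR(\tilde BH,V)\le W(P)$.

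\emph{Achievability.} Let $d=\bar d$, and let $(X,V)$ be feasible. In the variables $(X,S_x)$, mix it with a small weight of $(0,\frac P{2n}I)$. By concavity, at an arbitrarily small loss in rate we may assume that $\cP(X,V)<P$ and $V\succeq\tau I$ for some $\tau>0$. For such $V$, both $\cR$ and $\cP$ are continuous in $X$. So we may also assume that $X=BH$, with $B$ a polynomial that respects $d$.

Let $\Omega=v$ be Gaussian with spectrum $V$, and send $x=B_Nz+v$, where $B_N$ is the block Toeplitz matrix of $B$. Equivalently,
\[
x=Gy+(I+B_N)^{-1}v,\qquad G=B_N-B_N^2+B_N^3-\cdots .
\]
The matrix $G$ respects $d$ because $d$ is nested. Split a white component $u$ of covariance $\tau I$ off $v$. The output differs from its stationary version in finitely many samples. Proposition \ref{p1} with $\delta=0$ now gives linear codes at every rate below $\cR(X,V)$.
\end{IEEEproof}

\subsection{Power Allocation with Feedback}

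Fix a water level $\mu>0$. For $X\in\cX$, put $Y=H+X$, and let $\Phi_\mu(X)=\max\{YY^*,\mu I\}$ be obtained by raising to $\mu$ every eigenvalue of $YY^*$ that lies below $\mu$. Let $\Pi$ be the orthogonal projection onto $\cX$. For full feedback, $\Pi$ simply deletes the coefficients of $\zeta^l$ with $l\le0$. Define
\[
V_\mu(X)=\Phi_\mu(X)-YY^*,\qquad T_\mu(X)=\Pi\big[\mu\,\Phi_\mu(X)^{-1}Y\big].
\]
Write $\cR_\mu(X)$ and $\cP_\mu(X)$ for the rate and power of $(X,V_\mu(X))$. By classical water-filling, $V_\mu(X)$ is the unique maximizer over $V$ of the Lagrangian $\cR-\cP/(2\mu)$. Denote the maximum by $J_\mu(X)$.

\begin{proposition}\label{p2}
The function $J_\mu$ is concave on $\cX$. Its gradient is $(T_\mu(X)-X)/\mu$ and is $(2/\mu)$-Lipschitz. Its maximum is attained, exactly at the fixed points of $T_\mu$. Moreover, $\|T_\mu(X)\|^2\le n\mu$ for all $X$.
\end{proposition}

\begin{IEEEproof}
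Let $\rho(s)=\frac12(s^2-1)-\log|s|$ for $|s|>1$, and $\rho(s)=0$ otherwise. Put $D(Y)=\int\sum_\ell\rho(\sigma_\ell(Y))$, where the $\sigma_\ell$ are the singular values. Evaluating the Lagrangian eigenvalue by eigenvalue gives
\begin{equation}\label{J}
J_\mu(X)=\frac n2(\log\mu-1)-h_0+\frac{\|H\|^2+2\langle X,H\rangle}{2\mu}-D\Big(\frac{H+X}{\sqrt\mu}\Big).
\end{equation}
If $f$ is even, convex and differentiable, then $\sum_\ell f(\sigma_\ell(\cdot))$ is convex, and its gradient is obtained by applying $f'$ to the singular values \cite{Lew}. Both $\rho$ and $s^2-\rho$ are such functions. So $D$ and $\|\cdot\|^2-D$ are convex, and hence $\nabla D$ is $2$-Lipschitz. Since $\rho'(s)=s-\min\{s,1/s\}$ for $s\ge0$, we get $\sqrt\mu\,\nabla D(Y/\sqrt\mu)=Y-\mu\Phi_\mu(X)^{-1}Y$. This proves concavity and the claims about the gradient.

The singular values of $\mu\Phi_\mu(X)^{-1}Y$ are at most $\sqrt\mu$, which gives the bound on $T_\mu$. That bound and the gradient formula imply $J_\mu(X)\to-\infty$ as $\|X\|\to\infty$. A continuous concave function with this property attains its maximum on a Hilbert space.
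\end{IEEEproof}

This leads to the exact counterpart of \eqref{fz}, together with explicit lower bounds of guaranteed accuracy.

\begin{theorem}\label{t2}
Let $d$ be nested and $P>0$.

(a) The capacity \eqref{W} is attained. A pair $(X,V)$ attains it if and only if $\cP(X,V)=P$ and, for some $\mu>0$,
\[
V=V_\mu(X),\qquad X=T_\mu(X).
\]

(b) Starting from $X_0=U_0=0$, let
\begin{equation}\label{rec}
X_m=\tfrac12\big[U_{m-1}+T_\mu(U_{m-1})\big],\qquad U_m=X_m+\tfrac{m-1}{m+2}(X_m-X_{m-1}).
\end{equation}
For every $m\ge1$ there is a level $\mu$ with $\cP_\mu(X_m)=P$. For every such level,
\[
\cR_\mu(X_m)\le C_d(P)\le\cR_\mu(X_m)+\frac{4n}{(m+1)^2}.
\]
\end{theorem}

\begin{IEEEproof}
For every $\mu$, the definition of $J_\mu$ gives
\begin{equation}\label{dual}
W(P)\le\frac P{2\mu}+\max J_\mu .
\end{equation}
Together with Proposition \ref{p2}, this shows that the conditions in (a) are sufficient. The function $W$ has a positive supergradient $1/(2\mu)$ at $P$, and for this $\mu$ equality holds in \eqref{dual}. An optimal pair must then have power $P$ and maximize the Lagrangian. So the conditions are also necessary.

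For attainment, keep this $\mu$ and let $X$ maximize $J_\mu$. Take a feasible pair with rate at least $W(P)-\epsilon$ and output spectrum $S_y$. Let $\lambda_\ell$ be the eigenvalues of $\Phi_\mu(X)^{-1}S_y$. Form the midpoint of this pair and $(X,V_\mu(X))$ in the variables $(X,S_x)$. Its Lagrangian exceeds the average of the two Lagrangians by $\frac12\int\sum_\ell\log\cosh(\frac12\log\lambda_\ell)$. By maximality, this excess is at most $\epsilon/2$. Since $\log\cosh s$ dominates a positive multiple of $\min\{s^2,|s|\}$, the rate difference $\frac12\int\sum_\ell\log\lambda_\ell$ tends to zero with $\epsilon$. Thus $\cR_\mu(X)=W(P)$, and equality in \eqref{dual} gives $\cP_\mu(X)=P$.

For (b), induction on $m$ shows that $X_m$ is continuous in $\mu$ and that $\|X_m\|\le c_m\sqrt\mu$, with $c_m$ independent of $\mu$. So $\cP_\mu(X_m)$ is continuous in $\mu$, and
\[
n\mu-\|H\|^2-2\|H\|\|X_m\|\le\cP_\mu(X_m)\le n\mu+\|X_m\|^2 .
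\]
It therefore takes every positive value.

Recursion \eqref{rec} is Nesterov's method for $J_\mu$ with step $\mu/2$. For a concave function with $L$-Lipschitz gradient and a maximizer $X_\star$, that method with step $1/L$ is within $2L\|X_\star-X_0\|^2/(m+1)^2$ of the maximum after $m$ steps \cite{Nes,SBC}. The result applies in $\cX$ by restriction to the finite-dimensional span of the iterates and $X_\star$. Here $L=2/\mu$ and $\|X_\star\|^2\le n\mu$. Hence $\max J_\mu\le J_\mu(X_m)+4n/(m+1)^2$, and \eqref{dual} and Theorem \ref{t1} finish the proof.
\end{IEEEproof}

A first consequence identifies the networks for which feedback helps.

\begin{corollary}\label{c1}
Let $d$ be nested, and let $\mu$ be the water level at power $P$ without feedback. Then $C_d(P)$ exceeds the capacity without feedback if and only if, for some $i,j$ and some $l\ge d_{ij}$, the coefficient of $\zeta^l$ in the $(i,j)$ entry of the clipped spectrum $\min\{S,\mu I\}$ is nonzero.
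\end{corollary}

\begin{IEEEproof}
By Theorem \ref{t2}(a), the pair $(0,V_\mu(0))$ is optimal if and only if $T_\mu(0)=0$. For every polynomial $B$, we have $\langle BH,\mu\Phi_\mu(0)^{-1}H\rangle=\langle B,\min\{S,\mu I\}\rangle$.
\end{IEEEproof}

A second consequence answers the tightness question of \cite{FZ}.

\begin{corollary}\label{c2}
Consider ARMA noise with full feedback, and let $a_1,\ldots,a_n$ be feasible in \eqref{fz}. Put $b_\ell(\zeta)=(\zeta-a_\ell)/(1-a_\ell\zeta)$ and $c_\ell=-H(a_\ell)\phi_\ell/a_\ell$, and define an analytic matrix function $O$ by
\[
O(\zeta)\phi_\ell=c_\ell+\frac{[H(\zeta)-H(a_\ell)]\phi_\ell}{b_\ell(\zeta)} .
\]
Then $C_d(P)=\sum_\ell\log(1/|a_\ell|)$ if and only if there is $\mu>0$ such that
\begin{enumerate}
\item[(i)] $O(\zeta)O(\zeta)^*\succeq\mu I$ for all $|\zeta|\le1$, and
\item[(ii)] $O(a_\ell)^\T c_\ell=\mu\phi_\ell$ whenever $|a_\ell|<1$.
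\end{enumerate}
\end{corollary}

\begin{IEEEproof}
Let $X=\sum_\ell(b_\ell+a_\ell)c_\ell\phi_\ell^\T$. Since $b_\ell+a_\ell=(1-a_\ell^2)\zeta/(1-a_\ell\zeta)$, we have $X\in\cX$ and $\|X\|^2=P$. Also $H+X=O\Theta$, where $\Theta=\sum_\ell b_\ell\phi_\ell\phi_\ell^\T$ is unitary on the circle. Jensen's formula gives
\[
\cR(X,0)\ge\log|\det O(0)|-\log|\det H(0)|=\sum_\ell\log\frac1{|a_\ell|},
\]
with equality if and only if $\det O$ has no zeros in the open disc. This proves \eqref{fz}.

By Theorem \ref{t2}(a), the pair $(X,0)$ is optimal if and only if, for some $\mu$, we have $OO^*\succeq\mu I$ on the circle and $X=\mu\Pi[(O^*)^{-1}\Theta]$. By the maximum principle for $O^{-1}$, the inequality on the circle together with the absence of zeros is equivalent to (i). Under (i), the function $(O^*)^{-1}$ contains only nonpositive powers of $\zeta$, so
\[
\Pi[(O^*)^{-1}\Theta]\phi_\ell=(b_\ell+a_\ell)\,O(a_\ell)^{-\T}\phi_\ell .
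\]
The fixed-point equation is therefore (ii).
\end{IEEEproof}

\begin{example}
Let $H=\left[\begin{smallmatrix}1&0\\ g\zeta&2\end{smallmatrix}\right]$. The constraint in \eqref{fz} implies $\sum_\ell(a_\ell^{-2}-1)\le P$, so that bound is at most $\log(1+P/2)$ for every $g$. The smaller eigenvalue of $S$ is at most $2\det S/\tr S=8/(5+g^2)$, so the capacity is at least $\frac12\log(1+P(5+g^2)/8)$. Thus the gap in \eqref{fz} is unbounded already for $n=2$. The gap in Theorem \ref{t2}(b) is at most $8/(m+1)^2$ for all $g$.
\end{example}

\subsection{ARMA Noise and the Kalman Filter}

Let the noise be ARMA and let all delays be finite. Take a realization
\[
s_{t+1}=As_t+Kw_t,\qquad z_t=Cs_t+w_t ,
\]
where $A$ is stable and $w$ is the innovation process, of covariance $\widehat V$. Enlarge the state so that $w_{t-l}=Z_ls_t$ for $1\le l<\max d_{ij}$, with constant matrices $Z_l$. Let $\Sigma_s$ be the stationary state covariance, and write $F^{-1}=\sum_{l\ge0}\tilde F_l\zeta^l$.

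\begin{theorem}\label{t3}
If $d$ is nested and finite, then $C_d(P)$ is the maximum of $\frac12\log(\det\Psi/\det\widehat V)$ over symmetric matrices
\[
Q=\begin{bmatrix}Q_x&\Gamma\\ \Gamma^\T&\Sigma_s\end{bmatrix},\qquad
\tilde Q=\begin{bmatrix}\tilde Q_x&\tilde\Gamma\\ \tilde\Gamma^\T&\Sigma\end{bmatrix},
\]
where $\Psi=[I\ \ C]\tilde Q[I\ \ C]^\T+\widehat V$ and $\Lambda=[0\ \ A]\tilde Q[I\ \ C]^\T+K\widehat V$, subject to
\begin{equation}\label{lmi}
0\preceq\tilde Q\preceq Q,\qquad\tr Q_x\le P,\qquad
\begin{bmatrix}A\Sigma A^\T+K\widehat VK^\T-\Sigma&\Lambda\\ \Lambda^\T&\Psi\end{bmatrix}\succeq0,
\end{equation}
\begin{equation}\label{delay}
\Big(\sum_{l=1}^m\Gamma Z_l^\T\widehat V^{-1}\tilde F_{m-l}\Big)_{ij}=0\qquad\text{for }1\le m<d_{ij}.
\end{equation}
\end{theorem}

\begin{IEEEproof}
Suppose that a stationary input $x_t$ is independent of $w_t,w_{t+1},\ldots$, and put $\Gamma=\E x_ts_t^\T$. For $1\le l<\max d_{ij}$, its regression coefficient on $w_{t-l}$ is $\Gamma Z_l^\T\widehat V^{-1}$. So \eqref{delay} says exactly that the regression filter of $x$ on $z$ respects $d$.

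By the proof of Theorem \ref{t1}, the capacity is approached by stationary Gaussian inputs $x=Bz+v$, with $B$ a polynomial that respects $d$. For such an input, let $Q$ be the covariance of $(x_t,s_t)$, and let $\tilde Q$ be its conditional covariance given all past outputs. Then $\Psi$ is the innovation covariance of $y$, so the objective equals the rate. The Kalman update $\Sigma=A\Sigma A^\T+K\widehat VK^\T-\Lambda\Psi^{-1}\Lambda^\T$ gives the last inequality in \eqref{lmi}, and the other constraints are clear. Hence the maximum, which exists by compactness, is at least $C_d(P)$.

Conversely, let $(Q,\tilde Q)$ be feasible. Start from independent Gaussian vectors $\hat s_1$ and $\tilde s_1$ with covariances $\Sigma_s-\Sigma$ and $\Sigma$. At time $t$, use fresh Gaussian randomness to draw $\hat x_t$ from $\hat s_t$ and $\tilde x_t$ from $\tilde s_t$, so that $(\hat x_t,\hat s_t)$ and $(\tilde x_t,\tilde s_t)$ have covariances $Q-\tilde Q$ and $\tilde Q$. Put
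\[
e_t=\tilde x_t+C\tilde s_t+w_t,\qquad r_t=A\tilde s_t+Kw_t-\Lambda\Psi^{-1}e_t .
\]
Then $r_t$ is independent of $e_t$, and by \eqref{lmi} its covariance dominates $\Sigma$. Using fresh randomness again, split $r_t=\tilde s_{t+1}+r_t'$ into independent Gaussian parts, the first with covariance $\Sigma$. Finally, put
\[
\hat s_{t+1}=A\hat s_t+\Lambda\Psi^{-1}e_t+r_t',\qquad x_t=\hat x_t+\tilde x_t .
\]

The sum $s_t=\hat s_t+\tilde s_t$ obeys the state equation, and $y_t=\hat x_t+C\hat s_t+e_t$. By induction, $\tilde s_t$ and $e_t$ are independent of $(\hat s_{\le t},\hat x_{\le t},y_{<t})$. In particular $\hat s_{t+1}$ again has covariance $\Sigma_s-\Sigma$, so the process is stationary and extends to all integer times. The same independence gives $h_\infty(y)\ge\frac12\log\det(2\pi\mathrm{e}\Psi)$.

Write $x=Bz+v$ with $v$ independent of $z$, and let $V$ be the density of the absolutely continuous part of the spectrum of $v$. The filter $B$ is square integrable and respects $d$ by \eqref{delay}, so $BH\in\cX$. The pair $(BH,V)$ has power at most $P$ and rate $h_\infty(y)-h_\infty(z)$. Theorem \ref{t1} now shows that the objective is at most $C_d(P)$.
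\end{IEEEproof}

For full feedback, \eqref{delay} is empty, one may take $\hat x_t=0$, and the program becomes that of \cite{SKH}. In general, the component $\hat x_t$ spends power to cancel correlations with noise samples that a transmitter has not yet seen.

\subsection{Arbitrary Networks and Nonlinear Coding}

If $d$ is not nested, a transmitter may observe $y_{j,t}$ without knowing $x_{j,t}$, and so cannot recover the noise by subtraction. At high power, the transmitters can instead relay the noise digitally while keeping their signals almost exactly Gaussian. The tool is the following known quantizer \cite{Wil,HLLD}, whose short proof we include.

\begin{proposition}\label{p3}
For $\sigma>0$ there is a random interval $[\alpha,\alpha+\Delta)\ni0$, with $\Delta\ge\sigma$ and $\E\Delta^4=O(\sigma^4)$, that has the following property. Let $\gamma$ be independent and uniform on $[0,1)$. For real $\xi$ and $\beta$, let $\mathsf Q(\xi,\beta)$ be the point of the grid $\Delta(\mathbb Z+\gamma+\beta)$ that lies in $\xi+[\alpha,\alpha+\Delta)$. Then $\mathsf Q(\xi,\beta)-\xi\sim\mathcal N(0,\sigma^2)$ for all $\xi$ and $\beta$.
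\end{proposition}

\begin{IEEEproof}
Let $f$ be the $\mathcal N(0,\sigma^2)$ density, and let $f^{-1}$ be its inverse on $(0,\infty)$. For $0<s<f(0)$, put $I_s=[-f^{-1}(f(0)-s),f^{-1}(s))$. Each real $x$ lies in $I_s$ for a set of $s$ of measure $f(x)$. Hence the length $|I_s|$ is a probability density in $s$. If $s$ is drawn from it, a uniform point of $I_s$ has density $f$. One of $s$ and $f(0)-s$ is at most $f(0)/2$, so $|I_s|\ge\sigma\sqrt{2\log2}\ge\sigma$. The moment bound follows from scaling and the logarithmic growth of $f^{-1}$. Given the interval, $\mathsf Q(\xi,\beta)-\xi$ is uniform on it.
\end{IEEEproof}

\begin{theorem}\label{t4}
Let $S$ be continuous and positive definite, and let $d$ be any network. Put
\[
\kappa=\max\{\langle X,H\rangle:X\in\cX,\ \|X\|_\infty\le1\},
\]
which depends on $d$ only through the shortest-path delays $\bar d$. Then, as $P\to\infty$,
\[
C_d(P)=\frac n2\log\frac Pn-h_0+\kappa\sqrt{\frac nP}+o\big(P^{-1/2}\big).
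\]
\end{theorem}

Without feedback $\kappa=0$, so the third term is the feedback gain.

\begin{IEEEproof}
\emph{Converse.} Take $\mu=P/n$, and let $\sqrt\mu\,\Xi_\mu$ maximize $J_\mu$, so that $\|\Xi_\mu\|^2\le n$. By \eqref{J} and \eqref{dual}, which hold for every network,
\[
W(P)\le\frac n2\log\mu-h_0+\frac{\langle\Xi_\mu,H\rangle}{\sqrt\mu}+\frac{\|H\|^2}{2\mu}-D\Big(\Xi_\mu+\frac H{\sqrt\mu}\Big).
\]
The pair $(0,\mu I)$ gives $W(P)\ge\frac n2\log\mu-h_0$, so the nonnegative term $D$ tends to zero. Being convex and continuous, $D$ is weakly lower semicontinuous. Every weak limit point $\Xi\in\cX$ of $\Xi_\mu$ thus has $D(\Xi)=0$, that is, $\|\Xi\|_\infty\le1$. Hence $\limsup\langle\Xi_\mu,H\rangle\le\kappa$, and Theorem \ref{t1} gives the upper bound.

\emph{The target input.} Let $X$ attain $\kappa$. Then $B_\star=XH^{-1}$ respects $\bar d$, and $\|B_\star S^{1/2}\|_\infty\le1$. Its Fej\'er means are polynomials that respect $\bar d$ and converge to it in $L^2$. Since $S^{\pm1/2}$ are continuous, they satisfy the same norm bound up to $o(1)$. After slight shrinking, for any $\kappa'<\kappa$ we obtain a polynomial $B$ that respects $\bar d$, and $\eta>0$, with
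\[
\langle B,S\rangle>\kappa',\qquad BSB^*+\eta^2BB^*+2\eta^2I\preceq I .
\]
Now let $\mu=P/n-1$ be large. We aim at the input
\begin{equation}\label{target}
x^\circ=\sqrt\mu\,B(z+q)+v+q'+u .
\end{equation}
Here $z,q,v,q',u$ are independent and Gaussian. The processes $q,q',u$ are white, with covariances $\eta^2I$, $\eta^2\mu I$ and $I$, and $v$ has spectrum $\mu(I-BSB^*-\eta^2BB^*-\eta^2I)-I\succeq0$. Then $x^\circ$ has spectrum $\mu I$, and $x^\circ+z$ has spectrum $\mu I+\sqrt\mu(BS+SB^*)+S$. Consequently,
\begin{equation}\label{rate}
h_\infty(x^\circ+z)-h_\infty(z)=\frac n2\log\frac Pn-h_0+\langle B,S\rangle\sqrt{\frac nP}+O(1/P).
\end{equation}

\emph{The strategy.} For each $(j,t)$, take independent quantizers from Proposition \ref{p3}: $\mathsf Q_{j,t}$ with $\sigma=\eta$, and $\mathsf Q'_{j,t}$ with $\sigma=\eta\sqrt\mu$. Let $\Omega$ consist of $u$, $v$ and all quantizer parameters. Write
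\[
\hat z_{j,t}=\mathsf Q_{j,t}(z_{j,t},0)=\Delta_{j,t}(\nu_{j,t}+\gamma_{j,t}),\qquad\nu_{j,t}\in\mathbb Z ,
\]
so that $|\nu_{j,t}|\le|\hat z_{j,t}|/\eta+1$. Put $\bar\nu=\lceil\mu^{1/(4n)}\rceil$ and $M=(2\bar\nu+1)^n=O(\mu^{1/4})$.

At time $t$, transmitter $i$ forms an estimate of $\nu_{k,t-\bar d_{ik}}$, clipped to $[-\bar\nu,\bar\nu]$, for each $k$ with $\bar d_{ik}<\infty$. The rule is given below, and indices at nonpositive times are estimated by zero. The transmitter encodes these estimates as a packet $\pi_{i,t}\in\{0,\ldots,M-1\}$. It also evaluates $\xi_{i,t}=(\sqrt\mu B\hat z+v)_{i,t}$ with its current and earlier estimates in place of the true indices. This is possible because $B$ respects $\bar d$. It sends
\begin{equation}\label{send}
x_{i,t}=u_{i,t}+\mathsf Q'_{i,t}(\xi_{i,t},\pi_{i,t}/M).
\end{equation}

Any transmitter that observes $y_{j,t}$ can compute
\[
y_{j,t}-u_{j,t}-\Delta'_{j,t}\gamma'_{j,t}\ \in\ \frac{\Delta'_{j,t}}M\,(\pi_{j,t}+M\mathbb Z)+z_{j,t}.
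\]
It rounds this to the nearest multiple of $\Delta'_{j,t}/M$. If $|z_{j,t}|<\eta\sqrt\mu/(2M)$, this recovers both $\pi_{j,t}$ and $z_{j,t}$, and hence $\nu_{j,t}$. The estimation rule is now as follows. If $\bar d_{ik}=d_{ik}$, transmitter $i$ reads $\nu_{k,t-\bar d_{ik}}$ from $y_{k,t-d_{ik}}$. Otherwise $\bar d_{ik}=d_{ij}+\bar d_{jk}$ for some fixed $j$, and it reads the index from the packet in $y_{j,t-d_{ij}}$.

\emph{Analysis.} Define $x^\circ$ by \eqref{send}, using the true $\hat z$ in $\xi$ and the clipped true indices in $\pi$. These arguments are independent of the primed quantizers. By Proposition \ref{p3}, the errors $q=\hat z-z$ and $q'=\mathsf Q'-\xi$ have exactly the joint law with $(z,v,u)$ required in \eqref{target}.

Call time $t$ bad if $|z_{j,t}|\ge\eta\sqrt\mu/(2M)$ or $|\nu_{j,t}|>\bar\nu$ for some $j$. By Gaussian tail bounds, this has probability at most $\exp(-\mu^c)$ for some $c>0$ and all large $\mu$. Let $L$ exceed the degree of $B$ and all finite $\bar d_{ik}$. If $t>L$ and no time in $[t-L,t]$ is bad, then every estimate used at time $t$ was relayed correctly along its path, and $x_t=x_t^\circ$. In every case,
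\[
|x_t-x_t^\circ|\le\mathcal E_t:=c'\sum_j\Big[\Delta'_{j,t}+\sqrt\mu\sum_{l=1}^L\big(|\hat z_{j,t-l}|+(\bar\nu+1)\Delta_{j,t-l}\big)\Big],
\]
where $c'$ does not depend on $\mu$. The moment $\E\mathcal E_t^4$ is polynomially bounded in $\mu$.

Thus, for $t>L$, the error $|x_t-x_t^\circ|^2$ is at most $\mathcal E_t^2\,\mathbf 1\{[t-L,t]\text{ contains a bad time}\}$. This process has mean $\delta=O(\mu^{-4})$ by the Cauchy--Schwarz inequality. It is stationary and ergodic, because Gaussian processes with spectral densities are mixing and the quantizers are i.i.d. The asymptotic power of $x$ is at most $(\sqrt{n\mu}+\sqrt\delta)^2<P$. Neither $g=y-u$ nor $g^\circ=x^\circ+z-u$ depends on $u$, since every observer first subtracts $u$. By the ergodic theorem, Proposition \ref{p1} applies with $\tau=1$, and the rate \eqref{rate} is achievable up to $O(\mu^{-2})$. Finally, let $\kappa'\uparrow\kappa$.
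\end{IEEEproof}

\begin{example}
Let $z_{i,t}=w_{i,t}+aw_{i-1,t-1}$, with indices modulo $n\ge2$, $0<a<1$, and $w$ standard white noise. Then $H=I+aE$, where $E$ is $\zeta$ times a cyclic permutation matrix. For every network, $\langle X,H\rangle=a\langle X,E\rangle\le an$ whenever $X\in\cX$ and $\|X\|_\infty\le1$. Consider the ring with the $n$ links $d_{i,i-1}=1$ and no others. The filter $E(I+aE)^{-1}$ respects $\bar d$, so $E\in\cX$ and $\kappa=an$. These $n$ links thus give the same leading gain as all $n^2$ links. Local feedback also uses $n$ links, but gives $\kappa=0$, because the diagonal of $S$ is constant.
\end{example}

The nonlinearity in Theorem \ref{t4} cannot be avoided.

\begin{theorem}\label{t5}
A network $d$ satisfies $C_d^{\rm lin}(P)=C_d(P)$ for all noises and powers if and only if it is nested. If it is not nested, there are a moving-average noise and $c>0$ such that $C_d(P)-C_d^{\rm lin}(P)\ge c/\sqrt P$ for all large $P$.
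\end{theorem}

\begin{IEEEproof}
Theorem \ref{t1} covers nested networks. Otherwise, choose $i,k$ with $L:=\bar d_{ik}<d_{ik}$. Among the walks $k=j_0,\ldots,j_r=i$ with $\sum_a\bar d_{j_aj_{a-1}}=L$, take one with the largest $r$. Its vertices are distinct, except that $j_0=j_r$ is possible, since removing any other cycle would leave a shorter walk. In particular $r\le n$. With $e_j$ the coordinate vectors, put
\[
E=\sum_{a=1}^re_{j_a}e_{j_{a-1}}^\T\zeta^{\bar d_{j_aj_{a-1}}},\qquad S=I+\epsilon(E+E^*),
\]
where $0<\epsilon\le\frac14$ is so small that $n(6n)^{n/2}\sqrt{27n\epsilon}\le\frac12$. We have $\|E\|_\infty=1$ and $\|E\|^2=r$. So $S$ is a positive definite moving-average spectrum, and $X=EH/\sqrt{1+2\epsilon}$ shows that $\kappa\ge r\epsilon(1-\epsilon)$. Put $\mu=P/n$. By Theorem \ref{t4}, it suffices to prove that, for all large $\mu$,
\begin{equation}\label{lin}
C_d^{\rm lin}(P)\le\frac n2\log\mu-h_0+\frac{r\epsilon(1-2\epsilon)}{\sqrt\mu}.
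\end{equation}

Suppose that \eqref{lin} fails. By \eqref{fano} and $\frac1{2N}\log\det K_z\ge h_0$, there are arbitrarily long linear codes with
\[
\log\det(K_y/\mu)\ge2Nr\epsilon(1-2\epsilon)/\sqrt\mu .
\]
For such a code, $x=Bz+v$ with $I+B=(I-G)^{-1}$ and $v$ a function of the message. Write $B=\sqrt\mu\,\Xi$, and let $E_N$ be the block Toeplitz matrix of $E$. Since $K_z=I+\epsilon(E_N+E_N^\T)\succeq(1-2\epsilon)I$, the power constraint gives $\|\Xi\|^2\le2nN$. Below, $o(1)$ refers to $\mu\to\infty$ and is uniform in $N$ and in the code.

We first show that $\Xi$ is close to $E_N$ on the relevant columns. Since $\Xi$ is strictly causal, $\tr K_y\le nN\mu+2\epsilon\sqrt\mu\langle\Xi,E_N\rangle+nN$. The eigenvalues $\lambda$ of $K_y/\mu$ therefore satisfy
\[
0\le\sum(\lambda-1-\log\lambda)\le\frac{2\epsilon}{\sqrt\mu}\big[\langle\Xi,E_N\rangle-Nr(1-2\epsilon)\big]+\frac{nN}\mu .
\]
This gives $\langle\Xi,E_N\rangle\ge N[r(1-2\epsilon)-o(1)]$. The right side is $O(N/\sqrt\mu)$, so it also gives $\sum\max\{\lambda-1,0\}=o(1)N$.

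Let $\Pi_0$ be the coordinate projection onto channels $j_0,\ldots,j_{r-1}$. The matrix $(1-2\epsilon)(I+B)\Pi_0(I+B)^\T$ has rank $rN$ and is dominated by $K_y$. Its trace is thus at most the sum of the $rN$ largest eigenvalues of $K_y$, which is at most $\mu N(r+o(1))$. Since $B$ has zero diagonal, it follows that $\|\Xi\Pi_0\|^2\le N[r(1+4\epsilon)+o(1)]$. Using $E_N\Pi_0=E_N$ and $\|E_N\|^2\le rN$, we obtain for large $\mu$
\begin{equation}\label{close}
\|(\Xi-E_N)\Pi_0\|^2\le N[8r\epsilon+o(1)]\le9n\epsilon N .
\end{equation}

Next we localize this estimate. For $1\le t\le N-L$, let $\mathcal V_t$ consist of $(k,t)$, $(i,t+L)$ and all $(j,t+\bar d_{jk})$ with $\bar d_{ij}+\bar d_{jk}=L$. Such $j$ differ from $i$ and $k$. Let $\Xi_t$ be the principal submatrix of $\Xi$ on $\mathcal V_t$. The row of any strictly causal entry on $\mathcal V_t$ determines $t$, so different $t$ involve disjoint such entries. Let $f_0,\ldots,f_r$ be the coordinate vectors of the points of $\mathcal V_t$ along the chosen walk, so that $E_Nf_{a-1}=f_a$. By \eqref{close} and Markov's inequality, for $N>3L$ there is a $t$ with
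\[
\|\Xi_t\|^2\le6n,\qquad|\Xi_tf_{a-1}-f_a|^2\le27n\epsilon\quad(1\le a\le r).
\]
Telescoping and the choice of $\epsilon$ give $|\Xi_t^rf_0-f_r|\le\frac12$. Hence $f_r^\T\Xi_t^rf_0\ge\frac12$.

Finally, the entry $((i,t+L),(k,t))$ of $G=-\sum_{m\ge1}(-B)^m$ vanishes, because $L<d_{ik}$. The matrix $B$ respects $\bar d$, and $L=\bar d_{ik}$. So every nonzero product contributing to this entry of $B^m$ follows a walk in which each step takes exactly its delay $\bar d$. Such a walk stays in $\mathcal V_t$ and has $m\le r$ steps. Therefore
\[
\sum_{m=1}^r(-\sqrt\mu)^m\,f_r^\T\Xi_t^mf_0=0 .
\]
The leading coefficient is at least $\frac12$, and the others are at most $(6n)^{n/2}$ in absolute value. This is impossible for large $\mu$, which proves \eqref{lin}.
\end{IEEEproof}

\section{Conclusion}

The power allocation bound of Fang and Zhu has an exact counterpart, valid for general noise spectra and all nested feedback networks. These are precisely the networks on which linear coding always achieves capacity. For the remaining networks we have an upper bound at every power and a matching expansion at high power. Their exact capacity at finite power remains open.

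\end{document}
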